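# Uniform asymptotics of Monte Carlo maximum likelihood estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one Monte Carlo sample approximates the maximum likelihood estimator for all data sets simultaneously. For exponential families with bounded statistics we give a necessary and sufficient geometric condition, with and without covariates. We also find the order of the minimax Monte Carlo variance for integer-valued statistics, and the order of its logarithm for the autologistic model.

## 1. Introduction

When the norming constant of a model cannot be computed, it can be estimated by importance sampling. Maximizing the resulting approximate likelihood gives the Monte Carlo maximum likelihood (MCML) estimator. Its asymptotic normality was established for fixed data in [7, 8], and for growing data and Monte Carlo samples in [10, 12, 15, 17]. These theorems are local: the maximum likelihood (ML) estimator is fixed or converges. The optimal instrumental distribution in [11] is likewise tuned to a single parameter value. Far from that value the MCML estimator need not even exist [9]. We ask when one instrumental distribution works on the whole parameter space.

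Let $dy$ be a finite measure on $\mathcal Y$ and consider the model
$$p(y|x,\theta)=\frac{\exp(\theta^TT(y,x))}{C(x,\theta)},\qquad x\in\mathcal X,\quad \theta\in\mathbb R^p,$$
where $T$ is bounded. Let $Y^1,Y^2,\dots$ be i.i.d. with a density $h>0$. For data $(y_1,x_1),\dots,(y_n,x_n)$ denote the log-likelihood by $\ell_n$. Its approximation $\ell_n^m$ is obtained on replacing $C(x,\theta)$ by
$$C_m(x,\theta)=\frac1m\sum_{k=1}^m\frac{\exp(\theta^TT(Y^k,x))}{h(Y^k)}.$$
The maximizers are $\hat\theta_n$ and $\hat\theta_n^m$. Miasojedow, Niemiro, Palczewski and Rejchel [10] showed that simulation adds $\Sigma_h/m$ to the asymptotic variance, where
$$\Sigma_h(\theta)=D^{-1}WD^{-1},\qquad D=-\mathbb E_X\nabla^2\log C(X,\theta),\qquad W=\mathrm{Var}_{Y\sim h}\frac{\mathbb E_X\nabla p(Y|X,\theta)}{h(Y)} .$$
Our question comes from an example in their paper.

**Example** ([10]). Take $\mathcal Y=\{0,1\}$, $T(y)=y$ and $h=p(\cdot|\psi)$. If $\hat\psi^m$ is the ML estimate computed from the simulated sample, then
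$$\hat\theta_n^m=\hat\theta_n+\psi-\hat\psi^m .\tag{1}$$

In [10] this identity shows that the best $\psi$ is $0$ rather than the true parameter. It has a second consequence: the Monte Carlo error does not depend on the data. The error stays small as $|\hat\theta_n|\to\infty$, although $D^{-1}$ then grows exponentially. Which other models behave in this way?

Call a data set *regular* if $\ell_n$ has a unique maximizer, and put
$$\mathcal E_m=\sup|\hat\theta_n^m-\hat\theta_n| .$$
The supremum is over regular data sets of all sizes. The distance is taken to be infinite if $\ell_n^m$ has no unique maximizer. Our results are as follows.

- Without covariates, or with finitely many covariate values, there is a dichotomy (Theorems 1 and 2). Either $\mathcal E_m\to0$ a.s. for every $h$, or $\mathcal E_m=\infty$ a.s. for every $h$ and $m$. The first case holds exactly when $\Sigma_h$ is bounded for some $h$, and we characterize it geometrically. It includes all models with finite $\mathcal Y$.
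- In regression with a bounded infinite set of covariate values, only saturated response families, such as the one in the Example, retain this uniformity (Theorem 3).
- For statistics with values in $\{0,\dots,N\}^p$, the worst case of $\inf_h\sup_\theta\mathrm{tr}\,\Sigma_h(\theta)$ has order $N^{3p-2}$ (Theorem 4). For the autologistic model on $d$ sites this quantity is $\exp(\Theta(d^2\log d))$, although there are only $2^d$ configurations (Theorem 5).

The closest earlier work belongs to optimization. Dikin [6], Stewart [16] and Todd [18] proved that the weighted least squares operator of a fixed matrix is bounded uniformly in the weights. For finite $\mathcal Y$, boundedness of $\Sigma_h$ turns out to be a form of their theorem. The new parts of Theorems 1 and 2 are the exact condition for general measures, its necessity, and the uniform expansion of the estimator itself. Lemma 1 uses maximum weight bases, a device from the same literature [13]. We also treat the norming constant as a free parameter, as in [2].

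Section 2 deals with models without covariates, Section 3 adds covariates, and Section 4 concerns the size of the uniform bound. Probabilities of events involving suprema are outer probabilities.

## 2. Model without covariates

Let $\nu$ be the image of $dy$ under $T$ and let $S$ be its support. Assume that the affine hull $\mathrm{aff}\,S$ is $\mathbb R^p$. Write $\mu(\theta)$ and $V(\theta)$ for the mean and variance of $T$ under $p(\cdot|\theta)$, and $\chi$ for the law of $T(Y^1)$. Put
$$\nu_m=\frac1m\sum_{k=1}^m\frac{\delta_{T(Y^k)}}{h(Y^k)},\qquad a_\theta(t)=V(\theta)^{-1}(t-\mu(\theta))\frac{e^{\theta^Tt}}{C(\theta)},$$
and $\mu_m=\nabla\log C_m$. The estimators solve $\mu(\hat\theta_n)=\bar T_n=\mu_m(\hat\theta_n^m)$, where $\bar T_n$ is the average of $T$ over the data. Moreover,
$$\Sigma_h(\theta)=\int\frac{a_\theta(T(y))\,a_\theta(T(y))^T}{h(y)}\,dy,\qquad \int a_\theta\,\varphi\,d\nu=\nabla\varphi\quad\text{for affine }\varphi.\tag{2}$$

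A *simplex* is a set $B$ of $p+1$ affinely independent points. For $s\in B$, let $c_s^B$ be the affine function equal to $1$ at $s$ and to $0$ on $B\setminus\{s\}$.

**Definition.** A finite set $F\subset S$ is a *skeleton* of $\nu$ if
$$t\in\mathrm{aff}\{s\in F:\ u^Ts\ge u^Tt\}\qquad\text{for all }t\in S,\ u\in\mathbb R^p.\tag{3}$$
It is *atomic* if each of its points is an atom of $\nu$.

**Theorem 1.** *The following conditions are equivalent:*

1. *$\nu$ has an atomic skeleton;*
2. *$\sup_{\theta}\mathrm{tr}\,\Sigma_h(\theta)<\infty$ for some $h$;*
3. *$\mathbb P(\mathcal E_m<\infty)>0$ for some $h$ and some $m$;*
4. *$\mathcal E_m\to0$ a.s. for every $h$.*

*If they hold and $\int dy/h(y)<\infty$, then $\Sigma_h$ is bounded, $\mathcal E_m=O_p(m^{-1/2})$, and*
$$\sup\Big|\hat\theta_n^m-\hat\theta_n+\frac1m\sum_{k=1}^m\frac{a_{\hat\theta_n}(T(Y^k))}{h(Y^k)}\Big|=O_p(m^{-1}),\tag{4}$$
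*the supremum being over regular data sets. Along every deterministic sequence of regular data sets indexed by $m$,*
$$\sqrt m\;\Sigma_h(\hat\theta_n)^{-1/2}(\hat\theta_n^m-\hat\theta_n)\to_d\mathcal N(0,I).\tag{5}$$

If $S$ is finite, then $S$ itself is an atomic skeleton. Finiteness is not necessary, however. For $p=1$, condition 1 says that $S$ has two smallest and two largest elements and that these are atoms. Lebesgue measure on $[1,2]$ with atoms added at $0,1,2,3$ satisfies it, and removing any one of the four atoms destroys it. Note that (5) allows $\hat\theta_n$ to tend to infinity at any speed.

The proof needs three lemmas. The first gives sufficiency of condition 1, and we state it in a form that also covers covariates.

**Lemma 1.** *Let $\rho$ be a finite measure whose support $Z$ is compact and spans $\mathbb R^r$. Suppose that a finite set $F$ of its atoms satisfies*
$$z\in\mathrm{span}\{v\in F:\ \xi^Tv\ge\xi^Tz\}\qquad\text{for all }z\in Z,\ \xi\in\mathbb R^r.\tag{6}$$
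*Put $G(\xi)=\int zz^Te^{\xi^Tz}d\rho$ and $A_\xi(z)=G(\xi)^{-1}ze^{\xi^Tz}$. For a finite measure $\rho'$ on $Z$, let $\varepsilon$ be the supremum of $|\int_Hq\,d(\rho'-\rho)|$ over closed half-spaces $H$ and monomials $q$ of degree at most $2$. There are $K$ and $\varepsilon_0>0$, depending only on $\rho$, with the following properties.*

*(i) $|A_\xi(z)|\le K$ for all $\xi$ and all $z\in Z$.*

*(ii) If $\varepsilon\le\varepsilon_0$, then the support of $\rho'$ spans $\mathbb R^r$, and for every $\xi$ there is $\Delta$ such that*
$$\int ze^{(\xi+\Delta)^Tz}d\rho'=\int ze^{\xi^Tz}d\rho,\qquad|\Delta|\le K\varepsilon,\qquad\Big|\Delta+\int A_\xi\,d(\rho'-\rho)\Big|\le K\varepsilon^2.$$

*Proof.* Fix $\xi$ and list $F$ in nonincreasing order of $\xi^Tv$. Keep each vector that is not spanned by its predecessors. This gives a basis $v_1,\dots,v_r$. Let $U$ be the matrix with these columns, and put $c(z)=U^{-1}z$ and $\Lambda=\mathrm{diag}(e^{\xi^Tv_j})$. Only finitely many matrices $U$ can occur.

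By (6) and the choice of the basis, each $z\in Z$ is spanned by those $v_j$ for which $\xi^Tv_j\ge\xi^Tz$. Hence, on $Z$, the vector $g(z)=\Lambda^{-1}c(z)e^{\xi^Tz}$ has coordinates
$$g_j(z)=c_j(z)\min\big(1,e^{\xi^T(z-v_j)}\big)=c_j(z)\int_0^1\mathbf 1\{\xi^T(z-v_j)\ge\log s\}\,ds.\tag{7}$$
In particular, $M=\int gc^Td\rho$ is bounded uniformly in $\xi$. With $\rho_0=\min_{v\in F}\rho\{v\}$ we have
$$\Lambda M=\int cc^Te^{\xi^Tz}d\rho\succeq\rho_0\Lambda .$$
So $\det M\ge\rho_0^r$, and $M^{-1}$ is uniformly bounded too. Since $G(\xi)=U\Lambda MU^T$,
$$A_\xi(z)=(U^T)^{-1}M^{-1}g(z).\tag{8}$$
This proves (i).

For (ii), define $\Phi(\Delta)=\int A_\xi e^{\Delta^Tz}d\rho'-\int A_\xi\,d\rho$. We need a zero of $\Phi$. Since $\int A_\xi z^Td\rho=I$, formulas (7) and (8) give
$$|\Phi(0)|\le K_1\varepsilon,\qquad\Big\|\int A_\xi z^Td\rho'-I\Big\|\le K_1\varepsilon,$$
with $K_1$ independent of $\xi$. For small $\varepsilon$ the last integral is invertible, so the support of $\rho'$ spans $\mathbb R^r$.

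We also have $\rho'(Z)\le\rho(Z)+\varepsilon$. By (i) and Taylor's formula,
$$|\Phi(\Delta)-\Phi(0)-\Delta|\le K_1\varepsilon|\Delta|+K_2|\Delta|^2\qquad(|\Delta|\le1,\ \varepsilon\le1).$$
For small $\varepsilon$, the map $\Delta\mapsto\Delta-\Phi(\Delta)$ therefore sends the ball $|\Delta|\le2K_1\varepsilon$ into itself. Brouwer's theorem gives a zero of $\Phi$ in this ball, and the last inequality bounds $|\Delta+\Phi(0)|$ as required. ∎

The second lemma shows that if the variance is bounded, then in almost every direction a single simplex of atoms governs the Monte Carlo error at infinity.

**Lemma 2.** *Suppose that $\sigma^2=\sup_\theta\mathrm{tr}\,\Sigma_h(\theta)<\infty$. For Lebesgue-almost every $u$ there is a simplex $B$ of atoms of $\nu$ such that*
$$t\in\mathrm{aff}\{s\in B:u^Ts\ge u^Tt\}\quad(t\in S),\qquad|\nabla c_s^B|^2\le\sigma^2\chi\{s\}\quad(s\in B).$$

*Proof.* By (2) and the Cauchy–Schwarz inequality, every Borel set $E$ satisfies
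$$\int_E|a_\theta|\,d\nu\le\sigma\,\chi(E)^{1/2}.\tag{9}$$
By Fubini's theorem, for almost every $u$ the set $\{(s,t):s\ne t,\ u^Ts=u^Tt\}$ is $\nu\otimes\nu$-null. Fix such a $u$. On each hyperplane $\{u^Tt=b\}$, the measure $\nu$ is then zero or a point mass.

The spaces $L(b)=\mathrm{aff}\{t\in S:u^Tt>b\}$ decrease from $\mathbb R^p$ to the empty set, which has dimension $-1$. So they are locally constant in $b$ outside a set $J$ of at most $p+1$ points.

For $b\notin J$ choose $\gamma>0$ with $L(b-\gamma)=L(b+2\gamma)$. On the finite-dimensional space of affine functions $\varphi$, the seminorms
$$\int_{u^Tt>b-\gamma}|\varphi|\,d\nu\qquad\text{and}\qquad\int_{u^Tt>b+2\gamma}|\varphi|\,d\nu$$
have the same kernel, and hence are equivalent. Thus for some $K$, all $\varphi$ and all $\lambda>0$,
$$\int_{|u^Tt-b|<\gamma}|\varphi|e^{\lambda u^Tt}d\nu\le Ke^{-\lambda\gamma}\int|\varphi|e^{\lambda u^Tt}d\nu .$$
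Each coordinate of $a_{\lambda u}$ has the form $\varphi e^{\lambda u^Tt}$, and its $L^1(\nu)$ norm is at most $\sigma$. By compactness, for every $\delta>0$ the integral of $|a_{\lambda u}|$ over $\{\mathrm{dist}(u^Tt,J)\ge\delta\}$ tends to zero as $\lambda\to\infty$. By (9), the integral over $\{0<\mathrm{dist}(u^Tt,J)<\delta\}$ tends to zero with $\delta$, uniformly in $\lambda$.

Let $B$ be the set of atoms $s$ with $u^Ts\in J$, so that $|B|\le|J|$. From (2) we obtain
$$\nabla\varphi=\lim_{\lambda\to\infty}\sum_{s\in B}a_{\lambda u}(s)\,\varphi(s)\,\nu\{s\}\qquad\text{for every affine }\varphi.\tag{10}$$
Hence $B$ lies in no hyperplane. It follows that $B$ is a simplex, that $|J|=p+1$, and that $\dim L(b)$ drops by exactly one across each point of $J$. Comparing dimensions, we get $L(b)=\mathrm{aff}\{s\in B:u^Ts>b\}$ for $b\notin J$. Taking $b$ just below $u^Tt$ proves the first assertion. The second follows from (10) with $\varphi=c_s^B$ and (9) with $E=\{s\}$. ∎

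The third lemma does not require $\mathrm{aff}\,S=\mathbb R^p$.

**Lemma 3.** *Suppose that for some $h$ and $m$ the following holds with positive probability: there is $R<\infty$ such that*
$$\text{for every }\theta\text{ there is }\theta'\text{ with }|\theta'-\theta|\le R\text{ and }\mu_m(\theta')=\mu(\theta).\tag{11}$$
*Then $\nu$ has an atomic skeleton.*

*Proof.* The set $F=\{T(Y^1),\dots,T(Y^m)\}$ is a.s. contained in $S$. We first show that (11) makes it a skeleton.

Suppose that $t_0\in S$ lies outside the affine hull of $F_+=\{s\in F:u^Ts\ge u^Tt_0\}$. Choose an affine $\varphi$ that vanishes on $F_+$ and has $\varphi(t_0)=1$. Choose $\gamma>0$ such that $u^Ts\le u^Tt_0-2\gamma$ on $F\setminus F_+$.

Let $\lambda\to\infty$. Since $u^T\mu(\lambda u)\to\max_Su^Tt$, condition (11) implies $\max_Fu^Tt=\max_Su^Tt$. Therefore $C(\theta)/C_m(\theta')$ stays bounded both for $\theta=\lambda u$ and for $\theta=\lambda u+\nabla\varphi$. In both cases (11) gives
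$$\int\varphi e^{\theta^Tt}d\nu=\frac{C(\theta)}{C_m(\theta')}\int\varphi e^{\theta'^Tt}d\nu_m=O\big(e^{\lambda(u^Tt_0-2\gamma)}\big).$$
A linear combination of these two estimates yields
$$\int\varphi\,(e^\varphi-1)\,e^{\lambda u^Tt}d\nu=O\big(e^{\lambda(u^Tt_0-2\gamma)}\big).$$
The integrand is nonnegative. On a neighbourhood of $t_0$, which has positive measure, it is at least $e^{\lambda(u^Tt_0-\gamma)}$. This is a contradiction.

Next we show that the intersection of two skeletons $F,F'$ is a skeleton. Given $u$, choose $u'$ such that the values $u'^Ts$, $s\in F\cup F'$, are distinct and preserve all strict inequalities among the values $u^Ts$. List $F\cup F'$ in decreasing order of $u'^Ts$, and let $B$ consist of the points outside the affine hull of their predecessors.

By (3) for $u'$, we have $B\subset F$ and $B\subset F'$. Every $t\in F\cup F'$ belongs to $\mathrm{aff}\{s\in B:u^Ts\ge u^Tt\}$. By (3) for $u$, the same is then true of every $t\in S$. Thus $F\cap F'$ is a skeleton.

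Consequently there is a smallest skeleton $F_0$, which depends only on $S$. With positive probability all its points occur among $T(Y^1),\dots,T(Y^m)$. So they are atoms. ∎

*Proof of Theorem 1.* Assume condition 1. Let $\rho$ and $\rho'$ be the images of $\nu$ and $\nu_m$ under $t\mapsto z=(1,t)$. Then (3) gives (6). For $\xi=(-\log C(\theta),\theta)$, block inversion of $G(\xi)$ shows that the last $p$ coordinates of $A_\xi(z)$ form $a_\theta(t)$. Thus $\mathrm{tr}\,\Sigma_h\le K^2\int dy/h$, and a constant $h$ gives condition 2.

The number $\varepsilon=\varepsilon_m$ in Lemma 1 is the largest deviation of the empirical mean from the expectation over the functions $\mathbf 1_H(z(y))\,q(z(y))/h(y)$. For each of the finitely many $q$ these form a VC class, with envelope proportional to $1/h$. This envelope is integrable under $h$, so $\varepsilon_m\to0$ a.s. If $\int dy/h<\infty$, it is square integrable, and $\varepsilon_m=O_p(m^{-1/2})$. See [19, Sections 2.4, 2.6 and 2.14] for these two facts.

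Let $\varepsilon_m\le\varepsilon_0$. Take any regular data set, put $\theta=\hat\theta_n$, and write $\xi+\Delta=(\kappa',\theta')$. The equation in Lemma 1(ii) says that $e^{\kappa'}C_m(\theta')=1$ and $\mu_m(\theta')=\bar T_n$. The spanning property makes $\ell_n^m$ strictly concave, so $\theta'=\hat\theta_n^m$. Hence $\mathcal E_m\le K\varepsilon_m$. Since $\int a_\theta\,d\nu=0$, the left side of (4) is at most $K\varepsilon_m^2$. This proves condition 4 and both rates.

The summands in (4) are centred and dominated by $K/h$, so Lindeberg's condition holds. By (2), their covariance with $T(Y^k)$ is $I$. Hence $\Sigma_h(\theta)\succeq(\mathrm{Var}_hT)^{-1}$ for all $\theta$, and (5) follows.

Condition 4 clearly implies condition 3. Assume condition 3. For each $\theta$, the law of large numbers supplies data sets with $\bar T_n\to\mu(\theta)$. They are eventually regular and satisfy $\hat\theta_n\to\theta$. If $\mathcal E_m<\infty$, any limit point of $\hat\theta_n^m$ satisfies (11) with $R=\mathcal E_m$. Lemma 3 gives condition 1.

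Finally, assume condition 2. Since $|\nabla c_s^B|\ge1/\mathrm{diam}\,S$, all the simplices in Lemma 2 lie in the finite set of atoms
$$F=\{s:\ \chi\{s\}\ge(\sigma\,\mathrm{diam}\,S)^{-2}\}.$$
So (3) holds for almost every $u$. Given arbitrary $u$ and $t$, choose such a direction $u'$ close enough to $u$ that $u^Ts<u^Tt$ implies $u'^Ts<u'^Tt$ for $s\in F$. Then (3) for $(u',t)$ implies (3) for $(u,t)$. This proves condition 1. ∎

For finite $S$, identity (1) has an exact counterpart. Suppose that every point of $S$ has been sampled, and put
$$w(t)=\log\frac{\nu_m\{t\}}{\nu\{t\}},\qquad\delta_B=-\sum_{s\in B}w(s)\nabla c_s^B .$$

**Proposition 1.** *For every regular data set, $\hat\theta_n^m-\hat\theta_n$ lies in the convex hull of the vectors $\delta_B$, where $B$ runs over the simplices in $S$.*

If $h=p(\cdot|\psi)$, then $\delta_B=\psi-\hat\psi_B^m$. Here $\hat\psi_B^m$ is the ML estimate in the model conditioned on $T\in B$, computed from the draws that fall in $B$. So (1) holds in every finite model, with $\hat\psi^m$ replaced by a weighted average of the $\hat\psi_B^m$. Only the weights depend on the data.

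*Proof.* We use Jacobi's representation of weighted least squares, see [3]. For a strictly positive probability $P$ on $S$ and any function $w$,
$$\mathrm{Var}_P(t)^{-1}\mathrm{Cov}_P(t,w)=\sum_B\omega_B\sum_{s\in B}w(s)\nabla c_s^B,\tag{12}$$
where the weights $\omega_B\propto\mathrm{vol}(\mathrm{conv}\,B)^2\prod_{s\in B}P\{s\}$ sum to one.

For $0\le\tau\le1$ let $\theta_\tau$ be the ML estimator for the base measure $e^{\tau w}\nu$. It exists because the support does not change. Differentiating the likelihood equation shows that $-d\theta_\tau/d\tau$ is the left side of (12), with $P$ the fitted law. It remains to integrate over $\tau$. ∎

## 3. Model with covariates

Let $\mathcal X$ be finite, and let $\nu_x$ be the image of $dy$ under $T(\cdot,x)$. Write $V_x(\theta)=\nabla^2\log C(x,\theta)$. Assume that the model is identifiable, that is, $\sum_xV_x$ is nonsingular. The matrices $D$, $W$ and $\Sigma_h$ now depend also on the distribution $\pi$ of the covariate.

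**Theorem 2.** *The following conditions are equivalent:*

1. *every $\nu_x$ has an atomic skeleton;*
2. *for some $h$, the matrix $\Sigma_h$ is bounded over all $\theta$ and all $\pi$ with nonsingular $D$;*
3. *$\mathbb P(\mathcal E_m<\infty)>0$ for some $h$ and some $m$;*
4. *$\mathcal E_m\to0$ a.s. for every $h$.*

*If they hold and $\int dy/h(y)<\infty$, then $\mathcal E_m=O_p(m^{-1/2})$. Moreover, uniformly over regular data sets,*
$$\hat\theta_n^m-\hat\theta_n=D^{-1}\frac1m\sum_{k=1}^m\frac1n\sum_{i=1}^n\frac{\nabla p(Y^k|x_i,\hat\theta_n)}{h(Y^k)}+O_p(m^{-1}),$$
*where $D$ is evaluated at $\hat\theta_n$ and the empirical distribution of the covariates.*

The design may be arbitrarily unbalanced. In contrast with [10, Theorem 2], nothing is assumed about the rate of the estimator, and $\theta$ is not confined to a neighbourhood on which $C(x,\theta)$ is bounded.

*Proof.* Assume condition 1. Take $\pi$ with nonsingular $D$, and let $\mathcal X'$ be its support. The empirical distribution of any regular data set is such a $\pi$, since otherwise $\ell_n$ would be affine in some direction.

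For $x\in\mathcal X'$ put $z(y,x)=(e_x,T(y,x))$, where the $e_x$ are the unit vectors of $\mathbb R^{\mathcal X'}$. Let $\rho$ be the sum over $x\in\mathcal X'$ of the images of $dy$ under $z(\cdot,x)$. Define $\rho'$ in the same way from $m^{-1}\sum_k\delta_{Y^k}/h(Y^k)$. The support of $\rho$ spans the space because $D$ is nonsingular. The points $(e_x,s)$, with $s$ in the skeleton of $\nu_x$, satisfy (6).

Take $\xi=(\kappa,\theta)$ with $e^{\kappa_x}=\pi_x/C(x,\theta)$. The Schur complement of the first block of $G(\xi)$ is $\sum_x\pi_xV_x=-D$. So the last $p$ coordinates of $A_\xi(z(y,x))$ are
$$-D^{-1}\pi_x\nabla p(y|x,\theta).$$
Lemma 1(i) gives condition 2.

For a regular data set and $\theta=\hat\theta_n$, write $\xi+\Delta=(\kappa',\theta')$. The equation in Lemma 1(ii) becomes $e^{\kappa'_x}C_m(x,\theta')=\pi_x$ together with $\nabla\ell_n^m(\theta')=0$. There are finitely many sets $\mathcal X'$, so the constants can be chosen for all of them at once. The empirical process bounds used for Theorem 1 now give condition 4, the rate and the expansion. As before, condition 4 implies condition 3.

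Assume condition 3 and let $\mathcal E_m<\infty$. Fix $\theta$ and a strictly positive rational $\pi$. Use data sets with covariate frequencies $\pi$ and $\hat\theta_n\to\theta$. In the limit we find $\theta'$ with $|\theta'-\theta|\le\mathcal E_m$ and
$$\sum_x\pi_x\nabla\log C_m(x,\theta')=\sum_x\pi_x\nabla\log C(x,\theta).$$
Let $\pi$ tend to the point mass at $x$ and take a limit point of $\theta'$. This gives (11) for $\nu_x$, so Lemma 3 applies.

Finally, condition 2 gives $W\preceq\sigma^2D^2$ for a constant $\sigma$. Let a strictly positive $\pi$ tend to the point mass at $x$. By Fatou's lemma,
$$\int\frac{\nabla p(y|x,\theta)\,\nabla p(y|x,\theta)^T}{h(y)}\,dy\preceq\sigma^2V_x(\theta)^2 .$$
In orthonormal coordinates on the affine hull of the support of $\nu_x$, this is condition 2 of Theorem 1. Hence $\nu_x$ has an atomic skeleton. The case of a one-point support is trivial. ∎

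For infinitely many covariate values the answer changes. Let $T:\mathcal Y\to\mathbb R^p$, $S$ and $w$ be as in Section 2, and consider the regression model
$$p(y|x,\theta)\propto\exp\big((\theta_0+\Gamma x)^TT(y)\big),\qquad\theta=(\theta_0,\Gamma),\quad x\in\mathcal X\subset\mathbb R^l .$$

**Theorem 3.** *Suppose that $\mathrm{aff}\,\mathcal X=\mathbb R^l$ and $\int dy/h(y)<\infty$.*

1. *If $S$ is a simplex, then $\mathcal E_m=O_p(m^{-1/2})$.*
2. *If $S$ is not a simplex and $\mathcal X$ is bounded and infinite, then $\mathbb P(\mathcal E_m<\infty)\to0$.*
3. *If $S$ is finite and all its points have been sampled, then for every regular data set*
$$0\le\frac{\ell_n(\hat\theta_n)-\ell_n(\hat\theta_n^m)}n\le\frac{(\max w-\min w)^2}8 .$$

The last bound is $O_p(1/m)$ and does not involve $\mathcal X$ or $l$. So for finite $S$, uniformity always survives on the scale of the likelihood.

*Proof.* Here $C,C_m,\mu,\mu_m$ refer to the model without covariates. For finite $S$ the central limit theorem gives $w=O_p(m^{-1/2})$.

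If $S$ is a simplex, then $w(t)=c-\delta_S^Tt$ on $S$. Hence $C_m(\eta+\delta_S)=e^cC(\eta)$ for all $\eta$, and $\hat\theta_n^m-\hat\theta_n=(\delta_S,0)$. This proves part 1.

For part 2, suppose that $\mathcal E_m<\infty$. Extend two distinct points $x,x'\in\mathcal X$ to an affine basis contained in $\mathcal X$. Attach to each basis point a regular data set of the model without covariates. Both likelihoods then split into $l+1$ separate problems. The Monte Carlo errors $\delta,\delta'$ of the data sets placed at $x,x'$ satisfy
$$|\delta-\delta'|=|(\hat\Gamma_n^m-\hat\Gamma_n)(x-x')|\le\mathcal E_m|x-x'|.$$
As $|x-x'|$ can be arbitrarily small, all regular data sets without covariates have the same error $\delta$. Their ML estimates are dense, so $\mu_m(\eta+\delta)=\mu(\eta)$ for all $\eta$. By uniqueness of Laplace transforms, $e^{\delta^Tt}\nu_m$ is proportional to $\nu$.

This is impossible if $S$ is infinite. If $S$ is finite, it forces $\sum_tb_tw(t)=0$, where $b\ne0$ is a fixed solution of $\sum_{t\in S}b_t(1,t)=0$. By the delta method, $\sqrt m\sum_tb_tw(t)$ has a normal limit whose variance is that of $b_{T(Y^1)}/(\nu\{T(Y^1)\}h(Y^1))$. This variable is centred and not a.s. zero. So the limit is nondegenerate, and part 2 follows.

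For part 3, note that $\ell_n^m$ is strictly concave and $\ell_n^m-\ell_n$ is bounded. Hence $\hat\theta_n^m$ exists. Let $P_i$ and $Q_i$ be the laws of $T$ given $x_i$ under $\hat\theta_n$ and $\hat\theta_n^m$, and let $Q_i^\tau\propto e^{\tau w}Q_i$. The equation $\nabla\ell_n^m(\hat\theta_n^m)=0$ says that the observed sufficient statistic equals its mean under $\prod_iQ_i^1$. Therefore
$$\ell_n(\hat\theta_n)-\ell_n(\hat\theta_n^m)=\sum_i\mathbb E_{Q_i^1}\log\frac{P_i}{Q_i}\le\sum_i\mathbb E_{Q_i^1}\log\frac{Q_i^1}{Q_i}=\sum_i\int_0^1\tau\,\mathrm{Var}_{Q_i^\tau}(w)\,d\tau .$$
Each variance is at most $(\max w-\min w)^2/4$. ∎

## 4. Models with integer-valued statistics

We return to models without covariates and study the minimax variance
$$\mathcal R=\inf_h\sup_\theta\mathrm{tr}\,\Sigma_h(\theta).$$
Let $\mathcal R_{p,N}$ be the supremum of $\mathcal R$ over all models with $S\subset\{0,\dots,N\}^p$. The *flat* instrumental density is $h(y)=1/(|S|\,\nu\{T(y)\})$. It makes $T(Y^1)$ uniform on $S$, and is the multicanonical distribution of [4].

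**Theorem 4.** *For every such model, the flat density satisfies*
$$\sup_\theta\mathrm{tr}\,\Sigma_h(\theta)\le p(p+1)\,((p-1)!)^2\,(N+1)^pN^{2p-2}.\tag{13}$$
*Conversely, $\mathcal R_{p,N}\ge(N/2)^p\lfloor N/2\rfloor^{2p-2}$ for $N\ge2$. Thus $\mathcal R_{p,N}\asymp N^{3p-2}$ for fixed $p$. For odd $N$ we have exactly $\mathcal R_{1,N}=2(N+1)$.*

For $p=N=1$ we recover the choice $\psi=0$ of the Example, with variance $4$. The bound does not involve the size of $\mathcal Y$, so it is useful when $T$ takes far fewer values than $Y$. For instance, it is polynomial in the number of sites for the Ising model with one field and one coupling parameter. Exact flatness is not needed. If $h$ is a function of $T$ and $\chi\{t\}\ge\kappa/|S|$ on $S$, the proof gives (13) with an extra factor $1/\kappa$.

*Proof.* Put $\alpha_t=a_\theta(t)\nu\{t\}$. By the Cauchy–Schwarz inequality,
$$\mathrm{tr}\,\Sigma_h(\theta)\ge\sum_{t\in S}\frac{|\alpha_t|^2}{\chi\{t\}},\tag{14}$$
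with equality when $h$ is a function of $T$. Applying (12) to the indicator of $t$ gives $\alpha_t=\sum_{B\ni t}\omega_B\nabla c_t^B$. By Jensen's inequality, the flat density satisfies
$$\mathrm{tr}\,\Sigma_h(\theta)\le|S|\max_B\sum_{t\in B}|\nabla c_t^B|^2 .$$
Each $\nabla c_t^B$ is a row of the inverse of the matrix of edges leaving another vertex of $B$. That matrix has integer entries bounded by $N$ in absolute value. By Cramer's rule, the coordinates of $\nabla c_t^B$ are at most $(p-1)!\,N^{p-1}$ in absolute value. This proves (13).

For the lower bound put $M=\lfloor N/2\rfloor$ and
$$B=\{0,\ e_1,\ e_2+Me_1,\ \dots,\ e_p+Me_{p-1}\}.$$
Then $c_{e_1}^B(t)=\sum_j(-M)^{j-1}t_j$, so $|\nabla c_{e_1}^B|\ge M^{p-1}$. The functions $c_s^B$ are integer-valued on $\mathbb Z^p$ and sum to one. Hence $Q=\sum_{s\in B}(c_s^B)^2$ attains its minimum over $\mathbb Z^p$ exactly on $B$.

Consider the model with $S=\{0,\dots,N\}^p$ and $\nu\{t\}=e^{-\lambda Q(t)}$. For $v\in\{0,\dots,N-M\}^p$ we have $B+v\subset S$. The function $Q(t)-Q(t-v)$ is affine, so the model contains the law proportional to $e^{-\lambda Q(t-v)}$. As $\lambda\to\infty$, this law tends to the uniform law on $B+v$, and the corresponding $\alpha_{s+v}$ tend to $\nabla c_s^B$. These limits do not involve $h$.

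For any $h$, one of the points $e_1+v$ has $\chi$-mass at most $(N/2)^{-p}$. So (14) gives the stated bound.

For $p=1$ and odd $N$, use the same construction with $B=\{0,1\}$ and $v=0,2,\dots,N-1$. One of these disjoint pairs has mass at most $2/(N+1)$. For it, $1/\chi\{v\}+1/\chi\{v+1\}\ge2(N+1)$, which matches (13). ∎

Finally, consider the autologistic model with all pairwise interactions, that is, [12, Example 3.4] without covariates. Here $\mathcal Y=\{0,1\}^d$ and $T(y)=(y_iy_j)_{i\le j}$.

**Theorem 5.** *There are constants $c_1,c_2>0$ such that, for all large $d$,*
$$\exp(c_1d^2\log d)\le\mathcal R\le\exp(c_2d^2\log d).$$

The existence of thin simplices in $S$, such as those studied in [1, 5], does not by itself give a lower bound. For example, the cube contains very thin simplices, yet the independence model $T(y)=y$ has $\mathrm{tr}\,\Sigma_h\le d\,2^{d+1}$ for uniform $h$. We need a thin simplex that is selected by some direction in Lemma 2. We obtain one by chaining copies of an ill-conditioned linear form. A related amplification was used for threshold functions in [14].

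*Proof.* The upper bound is (13) with $N=1$ and $p=d(d+1)/2$. For the lower bound let $k=\lfloor(d-2)/9\rfloor$.

Alon and Vũ [1] proved that there is an invertible $k\times k$ zero-one matrix $A$ whose inverse has an entry of absolute value $k^{(1/2+o(1))k}$. After permuting rows and columns, we may assume that it is the $(1,1)$ entry. Put
$$b_0=1,\qquad(b_1,\dots,b_k)^T=-A^{-1}e_1,\qquad L=b_1.$$
The $k$ zero-one vectors $(\mathbf 1\{i=1\},A_{i1},\dots,A_{ik})$ span the hyperplane orthogonal to $(b_0,\dots,b_k)$.

*Step 1: a set of ground states.* Name $3k+2$ of the binary variables $\zeta=(\zeta_1,\dots,\zeta_{2k})$ and $\eta=(\eta_0,\dots,\eta_k,\eta_*)$. Denote the corresponding unit vectors by $f_i$ and $e_i$, and write $b(\eta)=\sum_{i=0}^kb_i\eta_i$. Define $6k$ *cells* $\{0,v\}\times H$ by the following table, in which $1\le j\le k$.

| type | $v$ | $H$ |
|---|---|---|
| 0 (one cell) | $f_1$ | $\{0,e_*\}$ |
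| 1 | $f_{2j}$ | $\{\eta:\ \eta_*=0,\ b(\eta)=0\}$ |
| 2 | $f_{2j}$ | $\{0,e_*\}$ |
| 3 | $f_{2j-1}$ | $\{0,e_0\}$ |
| 4 | $f_{2j-1}$ | $\{0,e_1\}$ |
| 5 | $f_{2j-1}+f_{2j}$ | $\{0,e_0+e_*\}$ |
| 6 ($j<k$) | $f_{2j}+f_{2j+1}$ | $\{0,e_1+e_*\}$ |

Put
$$Q=b(\eta)^2-2\eta_*(\eta_0+\eta_1)-2\sum_{i<2k}\zeta_i\zeta_{i+1}.$$
With each cell associate the subcube in which only the following variables may be nonzero: those in the support of $v$, and those occurring in $H$ (for type 1, all of $\eta_0,\dots,\eta_k$). Squares of binary variables are linear. So on this subcube $Q$ differs by an affine function from

- $0$ for types 0, 2, 3 and 4;
- $b(\eta)^2$ for type 1;
- $(\zeta_{2j-1}-\zeta_{2j})^2+(\eta_0-\eta_*)^2$ for type 5;
- $(\zeta_{2j}-\zeta_{2j+1})^2+(\eta_1-\eta_*)^2$ for type 6.

In each case the zero set within the subcube is the cell. Add a large multiple of the sum of the remaining variables among $\zeta,\eta$. For the $i$th cell we thus obtain an affine $\varphi_i$ such that $Q+\varphi_i$ is nonnegative on $\{0,1\}^{3k+2}$ and vanishes exactly on that cell.

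Name a further $6k$ variables $\tau_1,\dots,\tau_{6k}$, and let
$$P=Q+\sum_i\tau_i\varphi_i+K\Big(1-\sum_i\tau_i\Big)^2+(\text{sum of the unused variables}).$$
For large $K$ this is a nonnegative quadratic polynomial on $\{0,1\}^d$. Its zero set $\mathcal F$ consists of the configurations in which exactly one $\tau_i$ equals $1$, the pair $(\zeta,\eta)$ lies in the $i$th cell, and the unused variables vanish.

*Step 2: interpolation on $\mathcal F$.* By inspection of the table, the polynomial
$$g=\sum_{j=1}^kL^{j-1}\big(\zeta_{2j-1}\eta_*-\zeta_{2j}\,b(\eta)\big)$$
vanishes on $\mathcal F$ except at one point $y^*$, where it equals $1$. This point corresponds to $(f_1,e_*)$ in the cell of type 0.

Let $g'$ be any quadratic polynomial that agrees with $g$ on $\mathcal F$. Let $\beta(\zeta,\eta)$ be the bilinear form made of its monomials $\zeta_i\eta_{i'}$. With all other variables fixed,
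$$g'(v,\eta)-g'(v,0)-g'(0,\eta)+g'(0,0)=\beta(v,\eta).$$
Hence $\beta(f_1,e_*)=1$, and $\beta$ vanishes on all cells of types 1–6. Using types 2–4 to remove the cross terms, we read from types 5, 1 and 6 respectively that
$$\beta(f_{2j},e_0)=-\beta(f_{2j-1},e_*),\qquad\beta(f_{2j},e_1)=L\,\beta(f_{2j},e_0),\qquad\beta(f_{2j+1},e_*)=-\beta(f_{2j},e_1).$$
By induction $\beta(f_{2k},e_1)=-L^k$. So $g'$ has a coefficient of absolute value $|L|^k$.

*Step 3: the variance.* Quadratic polynomials in $y$ are exactly the affine functions of $T(y)$. Fix $h$, and note that $\sigma^2=\sup_\theta\mathrm{tr}\,\Sigma_h(\theta)$ is finite by Theorem 1. Apply Lemma 2 with $u$ close to the coefficient vector of $-P$. Then $u^Tt$ is larger at every point of $T(\mathcal F)$ than at every other point of $S$. The resulting simplex $B$ therefore satisfies
$$T(\mathcal F)\subset\mathrm{aff}\big(B\cap T(\mathcal F)\big).$$
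It follows that $t^*=T(y^*)$ belongs to $B$, since otherwise $g$ would vanish on all of $\mathcal F$. The function $c_{t^*}^B$ agrees with $g$ on $B\cap T(\mathcal F)$, and hence on $T(\mathcal F)$. By Lemma 2 and Step 2,
$$\sigma^2\ge|\nabla c_{t^*}^B|^2\ge|L|^{2k}=k^{(1+o(1))k^2}.$$
This bound does not depend on $h$. ∎
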